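\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Search}{\texttt{Search}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Variance Reduced Sequential Quadratic Programming with $m$ Finite-Sum Equality Constraints: The Optimal Exponent for Merit Function Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much variance reduction can accelerate equality constrained optimization when the objective and the $m$ constraints are all averages of $N$ functions with Lipschitz gradients. The goal is an $\epsilon$-stationary point of the Euclidean merit function with a fixed penalty parameter, in unrestricted dimension and without a constraint qualification. We prove that the randomized incremental first-order complexity of this task is
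\[
N+N^{\alpha(m)}\epsilon^{-2},\qquad \alpha(m)=\max\left\{\tfrac12,\ \tfrac34-\tfrac1{2m}\right\},
\]
up to a factor polylogarithmic in $N$. Thus the unconstrained exponent $1/2$ survives two constraints, but not three. The upper bound is attained by a sequential quadratic programming method that searches recursively over the error in its estimate of the constraint values. For $m\ge\log_2N$ the bounds match without logarithms. In that range we also prove that the complexity becomes $\Theta(N+N^{1/2}\epsilon^{-2}+N^{3/4}\epsilon^{-3/2})$ if the objective gradient is bounded and the constraint Jacobian has uniformly full row rank.
\end{abstract}

\section{Introduction}\label{sec.intro}

We study equality constrained problems in which the objective and the constraints are both finite sums,
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x)\ \text{ s.t. }\ c(x)=0,\qquad f(x)=\frac1N\sum_{i=1}^Nf_i(x),\quad c(x)=\frac1N\sum_{i=1}^Nc_i(x),
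\end{equation}
where $f_i:\R^n\to\R$ and $c_i:\R^n\to\R^m$ are smooth and need not be convex. Constraints take this form whenever they are measured on the data, as with moment conditions, prescribed error rates and fairness requirements. In such applications $N$ is large and $m$ is often small.

Sequential quadratic programming (SQP) methods minimize local models of \eqref{prob} and judge progress by a nonsmooth merit function \cite{Fletcher}. Deterministic methods of this kind reach an $\epsilon$-stationary point of the merit function in $\mathcal O(\epsilon^{-2})$ iterations \cite{CGT}. On \eqref{prob} this amounts to $\mathcal O(N\epsilon^{-2})$ component evaluations.

Stochastic SQP methods \cite{BCRZ,COR} sample the objective and evaluate the constraints exactly. Berahas, Shi, Yi and Zhou \cite{BSYZ} combined such a method with SVRG gradients \cite{SVRG,Reddi}. They showed that, for full rank Jacobians and once the merit parameter has settled, the reduction in a model of the merit function decays with the $N^{2/3}$ dependence known for unconstrained SVRG. Sampled constraints have been studied in expectation form, where the bounds do not involve $N$ \cite{AW,CSWX}, and through progressive sampling \cite{CGR}.

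Without constraints, the benefit of variance reduction is known exactly. Recursive estimators \cite{SARAH,SPIDER} need $\mathcal O(N+N^{1/2}\epsilon^{-2})$ evaluations, and this is optimal even when every component is smooth \cite{PTJ}. The work \cite{BSYZ} raises the question of whether constraints preserve this benefit. For the merit function of \eqref{prob}, the best bound known to us is $\mathcal O(N+N^{4/5}\epsilon^{-2})$, proved by Zhang and Xiao \cite{ZX} for convex composite problems. We close the gap between the exponents $1/2$ and $4/5$. The answer depends on the number of constraints.

\subsection{Contributions}

Our results assume Lipschitz continuous component derivatives, known problem constants, a fixed penalty parameter and a merit function that is bounded below. The dimension $n$ is unrestricted. Table~\ref{tab} gives an overview.
\begin{itemize}
\item \textbf{Algorithmic.} We give a variance reduced SQP method with two options. Option I estimates the constraint values by integrating a recursive Jacobian estimate along the iterates. Option II tolerates a much larger error in these values. It treats the error as an unknown right-hand side in $\R^m$ and searches over it at a sequence of scales. A wrong guess is useful too, since it either is discarded or produces descent for the true merit function.
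\item \textbf{Upper bounds.} Without a constraint qualification, Option I needs $\mathcal O(N+N^{3/4}\epsilon^{-2})$ evaluations in expectation for every $m$ (Theorem~\ref{thm.I}). Option II needs $\widetilde{\mathcal O}(N+N^{\alpha(m)}\epsilon^{-2})$ (Theorem~\ref{thm.II}), where
\[
\alpha(m):=\max\left\{\tfrac12,\ \tfrac34-\tfrac1{2m}\right\}.
\]
For $m=1,2,3,4,5$ the exponents are $\frac12,\frac12,\frac7{12},\frac58,\frac{13}{20}$.
\item \textbf{Lower bounds.} For every $m$, no randomized incremental first-order algorithm improves on $\alpha(m)$ (Theorem~\ref{thm.lower}). The Jacobians of these hard instances may have singular values of order $\epsilon$. With singular values bounded away from zero, a bounded objective gradient and $m\ge\log_2N$, the optimal complexity is $\Theta(N+N^{1/2}\epsilon^{-2}+N^{3/4}\epsilon^{-3/2})$ (Corollary~\ref{cor.licq}). This still exceeds the unconstrained complexity when $\epsilon^{-2}\ll N\ll\epsilon^{-6}$.
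\end{itemize}

\begin{table}[ht]
\centering
\caption{Component evaluations needed for $\epsilon$-stationarity. An additive term $N$ and problem constants are omitted. Entries marked $*$ omit a factor polylogarithmic in $N$. The bound of \cite{BSYZ} applies after the merit parameter has settled.}
\label{tab}
\small
\begin{tabular}{llll}
\toprule
Constraints & Source & Upper bound & Lower bound\\
\midrule
None & \cite{SPIDER,PTJ} & $N^{1/2}\epsilon^{-2}$ & matching\\
Exact, full rank & \cite{BSYZ} & $N^{2/3}\epsilon^{-2}$ & --\\
Finite sum & \cite{ZX} & $N^{4/5}\epsilon^{-2}$ & --\\
\midrule
Finite sum, $m\le2$ & this paper & $N^{1/2}\epsilon^{-2}\ *$ & matching\\
Finite sum, $m\ge3$ & this paper & $N^{3/4-1/(2m)}\epsilon^{-2}\ *$ & matching\\
Finite sum, $m\ge\log_2N$ & this paper & $N^{3/4}\epsilon^{-2}$ & matching\\
Same, uniformly full rank & this paper & $N^{1/2}\epsilon^{-2}+N^{3/4}\epsilon^{-3/2}$ & matching\\
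\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. The derivative estimates are those of \cite{SARAH,SPIDER}. Correcting an estimate by means of the next derivative is done in \cite{ZX}, and in \cite{Shen}, where it yields the exponent $3/4$ for unconstrained second-order methods; see \cite{Wu} for matching higher-order bounds. The hard instances are chains in the spirit of \cite{CDHS}, and they spread a weak signal over all components as in \cite{PTJ}. The terms $N$ and $N^{1/2}\epsilon^{-2}$ of our lower bound are known from \cite{PTJ}, and we derive them only to obtain instances with bounded gradients. To our knowledge, the recursive search, the lower bounds above $N^{1/2}$ and the dependence on $m$ are new.

\subsection{Organization}

Section~\ref{sec.prelim} states the assumptions, the stationarity measure and the estimators. Section~\ref{sec.alg} describes the method and Section~\ref{sec.conv} analyzes it. Section~\ref{sec.lower} proves the lower bounds, and Section~\ref{sec.final} discusses what remains open.

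\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $[N]:=\{1,\dots,N\}$. For $v\in\R^m$ we set $|v|:=\sqrt m\,\|v\|_\infty$, so that $\|v\|\le|v|\le\sqrt m\,\|v\|$. The Jacobians of $c_i$ and $c$ are $J_i$ and $J$, and $g:=\nabla f$. A bar marks an estimate. Constants in $\mathcal O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute from Section~\ref{sec.prelim} onward unless stated otherwise. We assume $N\ge2$.

\section{Assumptions and Algorithm Preliminaries}\label{sec.prelim}

\begin{assumption}\label{ass.smooth}
There are $L,\Gamma>0$ such that, for all $i\in[N]$ and $x,x'\in\R^n$,
\[
\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|,\qquad \|J_i(x)-J_i(x')\|_F\le\Gamma\|x-x'\|.
\]
\end{assumption}

For a penalty parameter $\rho>0$, we define the merit function and its shifts by
\[
\phi(x):=f(x)+\rho\|c(x)\|,\qquad \phi_e(x):=f(x)+\rho\|c(x)+e\|\quad(e\in\R^m).
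\]
The parameter $\rho$ corresponds to the reciprocal of the merit parameter in \cite{BSYZ}.

\begin{assumption}\label{ass.gap}
The starting point satisfies $\phi(x_0)-\inf\phi\le\Delta_0$, and $\rho\Gamma\le L$.
\end{assumption}

The second condition can always be arranged by increasing $L$. We assume no bound on the variance of the components or of their derivatives.

We call $x$ \emph{$(\epsilon,\delta)$-stationary} if there is $y\in\R^m$ with
\begin{equation}\label{eq.stat}
\|y\|\le\rho,\qquad \|g(x)+J(x)^Ty\|\le\epsilon,\qquad \rho\|c(x)\|-y^Tc(x)\le\delta .
\end{equation}
When $\delta=\epsilon^2/L$ we call $x$ \emph{$\epsilon$-stationary}. Throughout, $\delta\ge\epsilon^2/L$, and we abbreviate
\begin{equation}\label{eq.Dw}
D:=\frac{L\Delta_0}{\epsilon^2},\qquad \omega:=\frac L\epsilon\sqrt{\frac{\delta}{\rho\Gamma}}\ \ge1 .
\end{equation}

\begin{remark}
Up to constants, $\epsilon$-stationarity is the usual SQP test on the model reduction. Indeed, by minimax duality,
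\[
\max_d\left\{\rho\|c\|-g^Td-\rho\|c+Jd\|-\tfrac L2\|d\|^2\right\}
=\min_{\|y\|\le\rho}\left\{\tfrac1{2L}\|g+J^Ty\|^2+\rho\|c\|-y^Tc\right\}.
\]
At an $\epsilon$-stationary point, strong concavity shows that the maximizer satisfies $L\|d\|\le\sqrt3\,\epsilon$, which is the criterion of \cite{ZX}. If \eqref{eq.stat} holds with $\|y\|\le\rho/2$, then $\|c(x)\|\le2\delta/\rho$. In that case $\epsilon$-stationarity makes the measure $\|g+J^Ty\|^2+\|c\|$ of \cite{BSYZ} of order $\epsilon^2$.
\end{remark}

An \emph{oracle call} at $(i,x)$ returns $f_i(x)$, $\nabla f_i(x)$, $c_i(x)$ and $J_i(x)$. An algorithm chooses each call as a measurable function of the earlier answers and a random seed, and it returns the point of its last call. We fix $N,m,L,\Gamma,\rho,\Delta_0,\epsilon,\delta$ and consider all problems, in any dimension, that satisfy Assumptions~\ref{ass.smooth} and \ref{ass.gap}. The \emph{complexity} $\mathcal Q$ is the least number of calls with which some algorithm returns an $(\epsilon,\delta)$-stationary point with probability at least $2/3$ on each of them.

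Our method carries estimates $(\bar g,\bar J,\bar c)$ of $(g,J,c)$ at the current point $x$. To \emph{update} them along a step $d$ with batch size $b$, it draws a multiset $I$ of $b$ fresh independent uniform indices and sets
\begin{equation}\label{eq.update}
\begin{aligned}
\bar g^+&=\bar g+\tfrac1b\textstyle\sum_{i\in I}\big(\nabla f_i(x+d)-\nabla f_i(x)\big),\\
\bar J^+&=\bar J+\tfrac1b\textstyle\sum_{i\in I}\big(J_i(x+d)-J_i(x)\big),\\
\bar c^+&=\bar c+\bar Jd+\tfrac1b\textstyle\sum_{i\in I}\big(c_i(x+d)-c_i(x)-J_i(x)d\big).
\end{aligned}
\end{equation}
An update costs $2b$ calls. The errors are denoted by $e^g:=\bar g-g(x)$, $e^J:=\bar J-J(x)$ and $e^c:=\bar c-c(x)$.

\section{Variance Reduced SQP with Sampled Constraints}\label{sec.alg}

As in \cite{BSYZ}, each outer iteration starts from exact data at a reference point and continues with sampled data. The steps solve a trust region subproblem of Fletcher's type \cite{Fletcher},
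\begin{equation}\label{eq.sub}
\min_{\|d\|\le h}\ q(d):=\bar g^Td+\tfrac12d^THd+\rho\|\bar c+\bar Jd\|,\qquad h:=\frac{\epsilon}{16L}.
\end{equation}
The matrix $H$ satisfies $0\preceq H\preceq LI$ and may depend on everything observed so far. We write $\Delta q:=q(0)-q(d)$ for the optimal model reduction.

The steps are organized by the recursive procedure \Search{} (Algorithm~\ref{alg.search}). Its arguments are passed by value, and each invocation is called a \emph{run}. A run of level $0$ takes up to $S$ SQP steps. A run of level $j\ge1$ tries a list $\mathcal P_j\subset\R^m$ of offsets to $\bar c$, and it keeps each offset for as long as the runs of level $j-1$ are completed.

\begin{algorithm}[ht]
\caption{\Search$(j,x,\bar g,\bar J,\bar c)$}\label{alg.search}
\begin{algorithmic}[1]
\If{$j=0$}
 \For{$s=0,\dots,S-1$}
  \State Compute $d$ and $\Delta q$ from \eqref{eq.sub}
  \State \textbf{if} $\Delta q\le\epsilon h/4$ \textbf{then return} (\emph{stopped}, $x$)
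  \State Update $(\bar g,\bar J,\bar c)$ along $d$ with batch size $b_0$; set $x\gets x+d$
 \EndFor
 \State \textbf{return} (\emph{completed}, $x$)
\EndIf
\For{each $o\in\mathcal P_j$}
 \While{\Search$(j-1,x,\bar g,\bar J,\bar c+o)$ returns (\emph{completed}, $x'$)}
  \State Update $(\bar g,\bar J,\bar c)$ along $x'-x$ with batch size $b_j$; set $x\gets x'$
  \State \textbf{if} this run has made $M$ updates \textbf{then return} (\emph{completed}, $x$)
 \EndWhile
\EndFor
\State \textbf{return} (\emph{stopped}, $x$)
\end{algorithmic}
\end{algorithm}

The \emph{shift} of a run is the error $e=\bar c-c(x)$ in its arguments. A stopped run of level $j\ge1$ has exactly one stopped sub-run for each offset. To \emph{trace} it, we compute its shift $e$ with $N$ calls, choose $o\in\mathcal P_j$ minimizing $|e+o|$, and pass to the stopped sub-run with offset $o$. We repeat this down to level $0$. The result is the point returned by that last run.

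\begin{algorithm}[ht]
\caption{Variance reduced SQP with sampled constraints}\label{alg.main}
\begin{algorithmic}[1]
\State Evaluate $(f,g,c,J)$ at $x_0$
\For{$k=0,1,\dots$}
 \State Run \Search$(K,x_k,g(x_k),J(x_k),c(x_k))$
 \State Let $\hat x$ be the returned point if the run is completed, and the result of tracing it otherwise
 \State Evaluate $(f,g,c,J)$ at $\hat x$; \textbf{if} $\hat x$ is $(\epsilon,\delta)$-stationary \textbf{then return} $\hat x$
 \State Set $x_{k+1}\gets\hat x$ if $\phi(\hat x)\le\phi(x_k)$, and $x_{k+1}\gets x_k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg.main} is the full method. It has two parameter settings.

\medskip\noindent\textbf{Option I (no search).} Set $K=0$, $S=\lfloor\min\{N^{1/2},\omega N^{1/4}\}\rfloor$ and $b_0=\lceil144N/S\rceil$.

\medskip\noindent\textbf{Option II (recursive search).} If $m=1$, append the constraint $0=0$, so that $m\ge2$. Set
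\[
B=\lceil\log_2N\rceil+4,\qquad K=\left\lfloor\frac{\log N}{m\log B}\right\rfloor .
\]
If $K=0$, use Option I. Otherwise set
\[
W=N^{1/K},\qquad M=\lfloor W^{1/4}B^{1/2}\rfloor,\qquad S=16B^2,\qquad\theta=\sqrt{8\log(12BN)}.
\]
With $\nu_0=S$ and $\nu_j=M$ for $j\ge1$, set
\begin{equation}\label{eq.par}
\ell_j=ShM^j,\qquad r_j=\frac{\epsilon h}{\rho}(B-1)^j,\qquad \eta_j=\frac{h}{SB^4}\Big(\frac BM\Big)^j,\qquad b_j=\left\lceil\frac{\theta^2\ell_j^2}{\nu_j\eta_j^2}\right\rceil .
\end{equation}
Divide the cube $\{v:|v|\le r_j\}$ into $B^m$ congruent cubes and let $\mathcal P_j$ consist of their centers.

\begin{remark}
The exponents have a simple explanation. After $N$ samples along a path of length $\ell$, the derivative errors are of order $\ell/\sqrt N$ and the value error is of order $\ell^2/\sqrt N$. Keeping the latter below $\epsilon^2$ limits $\ell$ to $N^{1/4}\epsilon$. However, $N$ guesses in $\R^m$ refine an estimate by a factor $N^{1/m}$, which allows $\ell$ to reach $N^{1/4+1/(2m)}\epsilon$. The recursion makes the average cost of a guess polylogarithmic.
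\end{remark}

\section{Convergence Analysis}\label{sec.conv}

We first prove three lemmas common to both options and then treat the options in turn. Assumptions~\ref{ass.smooth} and \ref{ass.gap} are in force throughout this section.

\subsection{General results}

We use the following inequality of Pinelis \cite[Theorem 3.5]{Pinelis}. If a martingale $(X_t)$ in a Euclidean space starts at zero and has at most $t_{\max}$ increments, each of norm at most $a$, then
\begin{equation}\label{eq.pin}
\mathbb P\big[\max_t\|X_t\|\ge r\big]\le2\exp\big(-r^2/(2t_{\max}a^2)\big).
\end{equation}

\begin{lemma}\label{lem.err}
Suppose that \eqref{eq.update} is applied at most $\nu$ times with batch size $b$. Suppose that each step has norm at most $\ell/\nu$ and is fixed before its batch is drawn. Let $\theta>0$ and $\eta\ge\theta\ell/\sqrt{\nu b}$. Conditionally on the history up to the starting state, with probability at least $1-6\exp(-\theta^2/8)$, the errors after every update $t$ satisfy
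\begin{equation}\label{eq.err}
\|e^g_t-e^g_0\|\le L\eta,\qquad\|e^J_t-e^J_0\|_F\le\Gamma\eta,\qquad\|e^c_t-e^c_0\|\le\ell\big(\|e^J_0\|_F+2\Gamma\eta\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $d_s$ denote the steps, and reveal the sampled indices one at a time. The three sequences
\[
e^g_t-e^g_0,\qquad e^J_t-e^J_0,\qquad e^c_t-e^c_0-\textstyle\sum_{s<t}e^J_sd_s
\]
are then values of martingales with at most $\nu b$ increments. By Assumption~\ref{ass.smooth}, the increments have norms at most $2L\ell/(\nu b)$, $2\Gamma\ell/(\nu b)$ and $\Gamma\ell^2/(\nu^2b)$, respectively. By \eqref{eq.pin}, the sequences stay within $L\eta$, $\Gamma\eta$ and $\Gamma\eta\ell/(2\nu)$ of zero, each except with probability $2\exp(-\theta^2/8)$. On this event, $\sum_{s<t}\|e^J_sd_s\|\le\ell(\|e^J_0\|_F+\Gamma\eta)$, which gives the third bound.
\end{proof}

The next lemma shows that a small value error is needed only when a run stops. A completed run gives descent for the shifted merit function, however large the shift is.

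\begin{lemma}\label{lem.inner}
Consider a run of level $0$ that starts at $x$ with shift $e$ and returns $x'$. Suppose that $\|e^g\|\le\epsilon/16$ and $\rho\|e^J\|_F\le\epsilon/16$ throughout the run, and let $e'$ be the value error at $x'$.
\begin{enumerate}
\item[(a)] If the run is stopped and $\rho\|e'\|\le\delta/4$, then $x'$ is $(\epsilon,\delta)$-stationary.
\item[(b)] If the run is completed, then $\phi_e(x')\le\phi_e(x)-\epsilon Sh/8+\rho\|e'-e\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By minimax duality and $H\preceq LI$, the final estimates satisfy
\begin{align*}
\min_{\|y\|\le\rho}\big\{\rho\|\bar c\|-y^T\bar c+h\|\bar g+\bar J^Ty\|\big\}
&=\max_{\|d\|\le h}\big\{\rho\|\bar c\|-\bar g^Td-\rho\|\bar c+\bar Jd\|\big\}\\
&\le\Delta q+\tfrac12Lh^2\le\epsilon h/2 .
\end{align*}
Let $y$ attain the minimum. Since $\rho\|\bar c\|-y^T\bar c\ge0$, at $x'$ we have
\[
\|g+J^Ty\|\le\epsilon/2+\epsilon/8\le\epsilon,\qquad \rho\|c\|-y^Tc\le\epsilon h/2+2\rho\|e'\|\le\delta .
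\]

(b) Every step satisfies $\Delta q>\epsilon h/4$ and $\|\bar c^+-\bar c-\bar Jd\|\le\Gamma h^2/2$. As $H\succeq0$ and $\rho\Gamma\le L$, the quantity $f+\rho\|\bar c\|$ changes in each step by at most
\[
-\Delta q+h\|e^g\|+\tfrac12(L+\rho\Gamma)h^2\le-\tfrac{\epsilon h}4+\tfrac{\epsilon h}{16}+\tfrac{\epsilon h}{16}=-\tfrac{\epsilon h}8 .
\]
It starts at $\phi_e(x)$ and ends at $\phi_{e'}(x')\ge\phi_e(x')-\rho\|e'-e\|$.
\end{proof}

\begin{lemma}\label{lem.outer}
Suppose that every outer iteration, conditionally on the past and with probability at least $1/2$, either terminates or decreases $\phi$ by at least $\gamma>0$. Then the expected number of outer iterations is at most $2(1+\Delta_0/\gamma)$.
\end{lemma}
\begin{proof}
The sequence $\phi(x_k)$ is nonincreasing, so at most $1+\Delta_0/\gamma$ iterations have the stated outcome. Their expected number is at least half the expected number of iterations.
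\end{proof}

\subsection{Analysis without search}

\begin{theorem}\label{thm.I}
For every $m$, Algorithm~\ref{alg.main} with Option I returns an $(\epsilon,\delta)$-stationary point with probability one. Its expected number of oracle calls is
\[
\mathcal O\Big(N+\big(N^{1/2}+N^{3/4}/\omega\big)D\Big).
\]
\end{theorem}
\begin{proof}
An outer iteration costs $\mathcal O(N)$ calls and starts with zero errors. Apply Lemma~\ref{lem.err} with $\nu=S$, $\ell=Sh$, $\theta=6$ and $\eta=Sh/(2\sqrt N)\le h/2$. With probability at least $1/2$, throughout the run both $\|e^g\|$ and $\rho\|e^J\|_F$ are at most $L\eta\le\epsilon/32$, and
\[
\rho\|e^c\|\le\frac{\rho\Gamma S^2h^2}{\sqrt N}\le\min\Big\{\frac{\epsilon Sh}{16},\ \frac{\delta}{256}\Big\}.
\]
The two bounds use $S\le N^{1/2}$ and $S\le\omega N^{1/4}$, respectively. By Lemma~\ref{lem.inner}, the iteration then terminates or decreases $\phi$ by at least $\epsilon Sh/16=S\epsilon^2/(256L)$. Lemma~\ref{lem.outer} bounds the expected cost by $\mathcal O(N+ND/S)$.
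\end{proof}

\subsection{Analysis of the recursive search}

In the next two lemmas we consider Option II with $m\ge2$ and $K\ge1$.

\begin{lemma}\label{lem.par}
\begin{enumerate}
\item[(a)] $B\ge\max\{4K+4,m\}$, $M\ge B$, and $M^K\ge\frac12B^{-1/2}N^{1/4+1/(2m)}$.
\item[(b)] An outer iteration contains at most $BN$ runs and makes $\mathcal O(NB^{18})$ oracle calls.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $Km\log_2B\le\log_2N$, we have $4K\le\log_2N$ and $m\le\log_2N$. Also $W\ge B^m\ge B^2$. Hence $W^{1/4}B^{1/2}\ge B$, so $M\ge B$ and $M\ge(1-1/B)W^{1/4}B^{1/2}$. The last claim follows from $(1-1/B)^K\ge1/2$ and $B^{K+1}>N^{1/m}$.

(b) We have $M\le W^{1/2}\le W/B$, so a run has at most $B^m+M\le(1+1/B)W$ sub-runs. There are therefore at most $2W^{K-j}$ runs of level $j$, and at most $2(K+1)N\le BN$ runs in all. The argument of the ceiling in \eqref{eq.par} is at least one. Thus the updates made by a run of level $j$ itself cost at most
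\[
2\nu_jb_j\le4\theta^2(\ell_j/\eta_j)^2=4\theta^2S^4B^8(M^4/B^2)^j\le4\theta^2S^4B^8W^j
\]
calls. Since $\theta^2=\mathcal O(B)$ and $W^K=N$, each level costs $\mathcal O(NB^{17})$ calls. Tracing and the evaluation at $\hat x$ cost at most $(K+1)N$.
\end{proof}

By induction on $j$, a run of level $j$ makes at most $\nu_j$ updates, along steps of norm at most $\ell_j/\nu_j$. We call the run \emph{accurate} if these updates satisfy \eqref{eq.err} with $\ell=\ell_j$ and $\eta=\eta_j$. The following lemma is the core of the analysis.

\begin{lemma}\label{lem.rec}
Suppose that all runs of an outer iteration are accurate. Consider one of them, with level $j$, starting point $x$ and shift $e$.
\begin{enumerate}
\item[(a)] If it is stopped and $|e|\le r_j$, then tracing it yields an $(\epsilon,\delta)$-stationary point.
\item[(b)] If it is completed at $x'$, then $\phi_e(x')\le\phi_e(x)-\big(\frac18-\frac{j+1}{4B}\big)\epsilon\ell_j$, whatever the size of $e$.
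\end{enumerate}
\end{lemma}
\begin{proof}
We first bound the errors. The run of level $K$ starts with zero errors, offsets do not affect $\bar g$ or $\bar J$, and $\eta_j$ is nonincreasing in $j$. Hence a run of level $j$ starts with $\|e^g\|\le KL\eta_j$ and $\|e^J\|_F\le K\Gamma\eta_j$. During the run, $\|e^g\|$ and $\rho\|e^J\|_F$ are at most $BL\eta_j\le\epsilon/16$, so Lemma~\ref{lem.inner} applies at level $0$. Moreover, by \eqref{eq.err}, the value error $e^c$ of the run always satisfies
\begin{equation}\label{eq.drift}
\|e^c-e\|\le(K+2)\Gamma\ell_j\eta_j\le\Gamma h^2B^{j-3}\le r_0B^{j-3}/16 .
\end{equation}
For $j\ge1$ we have $r_{j-1}\ge r_0B^{j-1}/2$ and $\sqrt m\le B$, and therefore
\begin{equation}\label{eq.drift2}
|e^c-e|\le r_{j-1}/B .
\end{equation}
We now prove both claims by induction on $j$.

(a) If $j=0$, then \eqref{eq.drift} gives $\rho\|e^c\|\le2\rho r_0=\epsilon^2/(8L)\le\delta/4$, and Lemma~\ref{lem.inner}(a) applies. If $j\ge1$, the offset $o$ chosen in tracing satisfies $|e+o|\le r_j/B$. The stopped sub-run with this offset has shift $e^c+o$, where $e^c$ is the value error of the parent when that sub-run began. By \eqref{eq.drift2},
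\[
|e^c+o|\le(r_j+r_{j-1})/B=r_{j-1},
\]
so the induction hypothesis applies to the sub-run.

(b) If $j=0$, use Lemma~\ref{lem.inner}(b) together with $\rho\|e^c-e\|\le\epsilon h\le\epsilon\ell_0/(4B)$. If $j\ge1$, the run moves through $M$ completed sub-runs. The shift $e'=e^c+o$ of each of them satisfies $\|e'-e\|\le2r_j$, so $\phi_{e'}$ and $\phi_e$ differ by at most $2\rho r_j$ everywhere. Since $M\ge B$,
\[
4\rho r_j\le4\epsilon hB^j\le\epsilon\ell_{j-1}/(4B).
\]
By the induction hypothesis, each sub-run thus decreases $\phi_e$ by at least $\big(\frac18-\frac{j}{4B}-\frac1{4B}\big)\epsilon\ell_{j-1}$. Summing over the $M$ sub-runs proves the claim.
\end{proof}

\begin{theorem}\label{thm.II}
For every $m\ge1$, Algorithm~\ref{alg.main} with Option II returns an $(\epsilon,\delta)$-stationary point with probability one. Its expected number of oracle calls is
\[
\mathcal O\Big(\big(N+N^{\alpha(m)}D\big)\log^{18}N\Big).
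\]
\end{theorem}
\begin{proof}
Since $\alpha(1)=\alpha(2)$, we may assume $m\ge2$. If $K=0$, then $N^{1/m}<B$, so $N^{3/4}\le B^{1/2}N^{\alpha(m)}$ and Theorem~\ref{thm.I} applies.

Let $K\ge1$. By Lemma~\ref{lem.err}, each run is inaccurate with conditional probability at most $1/(2BN)$. By Lemma~\ref{lem.par}(b), all runs of an outer iteration are accurate with probability at least $1/2$. The run of level $K$ has shift zero. By Lemmas~\ref{lem.rec} and \ref{lem.par}(a), the iteration then terminates or decreases $\phi$ by at least
\[
\frac{\epsilon\ell_K}{16}=\frac{B^2M^K\epsilon^2}{16L}\ge\frac{N^{1-\alpha(m)}\epsilon^2}{32L}.
\]
The result follows from Lemmas~\ref{lem.outer} and \ref{lem.par}(b).
\end{proof}

\begin{remark}
These proofs use only that $\rho\|\cdot\|$ is the support function of a compact convex set $Y$ contained in the ball of radius $\rho$. Both theorems therefore hold for any such penalty, with $y\in Y$ in \eqref{eq.stat}. This covers the $\ell_1$ penalty $\rho m^{-1/2}\|c\|_1$ and the penalty $\rho\|\max\{c,0\}\|$ for inequality constraints.
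\end{remark}

\section{Lower Bounds}\label{sec.lower}

The hard instance is a chain of $T$ stages. At the end of stage $k$, the constraints force a block of variables to equal a hidden vector $u_k$, which is an average over all $N$ components. The objective reveals the way into the next stage only near $u_k$. Reading $u_k$ and guessing it will both cost $\Omega(N)$ calls.

\subsection{The construction}

Fix integers $T,p,n_0\ge1$ and a length $R\ge2$, and let $E:=72N^{1/p}$. The variables are $w=(w_1,\dots,w_T)\in(\R^{n_0})^T$ and $z\in\R^p$.

For each $k\in[T]$, independently, draw a uniform unit vector $v_k\in\R^{n_0}$ and, independently of it, vectors $a_{k,1},\dots,a_{k,N}\in\R^p$. The latter are drawn independently and uniformly from the cube $E\sqrt{N/p}\,[-\frac12,\frac12]^p$ and then conditioned on
\begin{equation}\label{eq.cond}
\|u_k\|\le E,\qquad\text{where } u_k:=\tfrac1N\textstyle\sum_ia_{k,i}.
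\end{equation}
Before conditioning, $\mathbb E\|u_k\|^2=E^2/12$, so \eqref{eq.cond} has probability at least $11/12$. We set $a_{0,i}=u_0=0$.

Fix a smooth nondecreasing $\beta:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define
\[
\chi(z):=1-\beta(\|z\|),\qquad V(t):=\int_0^t\beta(\tau)\big(1-\beta(\tau-R-3)\big)\,d\tau .
\]
Then $V=0$ on $(-\infty,\frac12]$, $0\le V\le R+4$, $0\le V'\le1$, and $V'=1$ on $[1,R+3]$. With $\br{w_k}:=(1+\|w_k\|^2)^{1/2}$, define
\[
s_k:=v_k^Tw_k-\tfrac14\br{w_k},\qquad\vartheta_k:=\tfrac\pi2\beta(s_k/R),\qquad\psi_k:=\sin^2\vartheta_k\qquad(k\in[T]).
\]
Let $\psi_{T+1}:=0$ and $\lambda_k:=\psi_1\cdots\psi_k(1-\psi_{k+1})$ for $0\le k\le T$. These weights are nonnegative and sum to one. Finally, define
\begin{equation}\label{eq.hard}
\begin{gathered}
t_k:=s_k+3\lambda_{k-1}\,\chi(z-u_{k-1}),\qquad F(w,z):=\sum_{k=1}^T\big(\br{w_k}-4V(t_k)\big),\\
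\Psi_i(w):=\sum_{k=0}^T\lambda_ka_{k,i},\qquad\Psi(w):=\frac1N\sum_{i=1}^N\Psi_i(w)=\sum_{k=0}^T\lambda_ku_k .
\end{gathered}
\end{equation}
Note that $\Psi(0)=0$. We call $(w,z)$ \emph{terminal} if $s_T\ge0$ and $\|z-u_T\|\le1$.

\begin{lemma}\label{lem.smooth}
There is an absolute constant $C_0\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] Along every line traversed at unit speed, $\sum_k|\lambda_k'|\le C_0/R$ and $\sum_k|\lambda_k''|\le C_0/R^2$.
\item[(b)] $\|\nabla^2F\|\le C_0$, $\|\nabla_zF\|\le C_0$, $\|\nabla F\|\le C_0\sqrt T$, and $F(0)-\inf F\le C_0TR$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\xi_k$ be the speed of the block $w_k$, so that $\sum_k\xi_k^2\le1$. Then $|s_k'|\le\frac54\xi_k$ and $|s_k''|\le\xi_k^2/(4\br{w_k})$. Wherever $\beta'(s_k/R)\ne0$ we have $\br{w_k}\ge s_k\ge R/2$. Hence $|\vartheta_k'|=\mathcal O(\xi_k/R)$ and $|\vartheta_k''|=\mathcal O(\xi_k^2/R^2)$.

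Consider the unit vector $U:=\bigotimes_{k=1}^T(\cos\vartheta_k,\sin\vartheta_k)$, and write $\partial_k$ for $\partial/\partial\vartheta_k$. The vectors $U$, $\partial_kU$ and $\partial_k\partial_lU$ ($k<l$) are orthonormal, and $\partial_k^2U=-U$. The chain rule thus gives $\|U'\|=\mathcal O(1/R)$ and $\|U''\|=\mathcal O(1/R^2)$. The weights $\lambda_k$ are sums of squared entries of $U$ over disjoint index sets. By the Cauchy--Schwarz inequality,
\[
\textstyle\sum_k|\lambda_k'|\le2\|U'\|,\qquad\sum_k|\lambda_k''|\le2\|U'\|^2+2\|U''\| .
\]

(b) The first two derivatives of $\chi$ and $V$ are $\mathcal O(1)$. By (a), the first and second derivatives of $t_k-s_k$ along the line have absolute values whose sum over $k$ is $\mathcal O(1)$. Consequently $\sum_k(t_k')^2$ and $\sum_k|t_k''|$ are $\mathcal O(1)$, which bounds $F''$. The same estimate bounds $\nabla_zF$, and together with $\sum_k\xi_k\le\sqrt T$ it bounds $\nabla F$. Finally, $F(0)\le T$ and $F\ge T-4T(R+4)$.
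\end{proof}

The next lemma shows that nearly feasible, nearly stationary points occur only at the end of the chain.

\begin{lemma}\label{lem.terminal}
Let $R\ge72C_0$. If $\|\nabla_wF(w,z)\|\le1/3$ and $\|z-\Psi(w)\|\le1/2$, then $(w,z)$ is terminal.
\end{lemma}
\begin{proof}
Let $\kappa_k:=V'(t_k)$ and $G_k:=(1+\kappa_k)w_k/\br{w_k}-4\kappa_kv_k$. The difference $\nabla_{w_k}F-G_k$ comes from differentiating the weights, and it has norm at most $12C_0/R\le1/6$. Hence $\|G_k\|\le1/2$ for all $k$.

If $\kappa_k=1$, then $\|G_k\|\ge2$. So each $k$ has either $t_k<1$, in which case $s_k<1$ and $\psi_k=0$, or $t_k>R+3$, in which case $s_k>R$ and $\psi_k=1$. It follows that $\lambda_l=1$ for one index $l$. Then $\Psi(w)=u_l$ and $\chi(z-u_l)=1$. If $l=T$, the point is terminal.

Suppose that $l<T$ and let $k=l+1$. Then $\psi_k=0$, so $t_k=s_k+3<1$. Thus $s_k<-2$, which forces $\|w_k\|>1$. Now
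\[
G_k^Tw_k=\frac{\|w_k\|^2}{\br{w_k}}-\kappa_k\Big(4s_k+\frac1{\br{w_k}}\Big)\ge\frac{\|w_k\|^2}{\br{w_k}} .
\]
This gives $\|G_k\|\ge1/\sqrt2$, a contradiction.
\end{proof}

\subsection{The cost of reaching the end of the chain}

We need two standard facts. First, a uniform unit vector $v\in\R^{n_0}$ satisfies $\mathbb P[v^Tw\ge\|w\|/4]\le\exp(-n_0/32)$ for each $w\ne0$. Second, if $X_1,\dots,X_\nu$ are independent and uniform on $[-\frac12,\frac12]$, then $\nu^{-1/2}\sum_iX_i$ has density at most $\sqrt2$ \cite{Ball}.

\begin{lemma}\label{lem.info}
Let $n_0\ge32\log(2NT^2)$. Suppose that a call at $(i,w,z)$ returns the values and first derivatives of $F$ and $\Psi_i$. Then any algorithm reaches a terminal point within $NT/4$ calls with probability at most $2/7$.
\end{lemma}
\begin{proof}
Fix the seed of the algorithm. The \emph{$k$th truncation} of \eqref{eq.hard} replaces $\psi_l$ and $V(t_l)$ by zero for all $l>k$. Its answer for component $i$ depends only on $v_1,\dots,v_k$, on the arrays $a_{l,\cdot}$ with $l<k$, and on the single vector $a_{k,i}$.

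We run the algorithm for at most $NT/4$ calls against a simulated oracle with a counter $k$, initially $1$. On a call $(i,w,z)$, the counter first increases by one if $\|z-u_k\|\le1$. The simulation ends if the counter reaches $T+1$. Otherwise the call is answered from the truncation given by the new counter.

\emph{Step 1: the simulation is faithful.} A call that arrives with counter $k$ is \emph{lucky} if $s_l\ge0$ for some $l>k$. Near the point of a call that is not lucky, $\psi_l=\lambda_l=0$ for $l>k$. Hence $V(t_l)=0$ for $l>k+1$, and also for $l=k+1$ unless the counter increases. The simulated and true answers therefore agree until the first lucky call.

While the counter is below $l$, the simulated history does not involve $v_l$. So a lucky call occurs with probability at most $\frac14NT^2\exp(-n_0/32)\le1/7$. A terminal call that is not lucky arrives with counter $T$ and ends the simulation. It remains to show that the counter reaches $T+1$ with probability at most $1/7$.

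\emph{Step 2: each stage is slow.} Call stage $k$ \emph{short} if the counter passes from $k$ to $k+1$ within the first $N/2$ calls that arrive with counter $k$. Condition on all random data except $a_{k,\cdot}$. This determines whether and when the counter reaches $k$. From then on, freeze the counter at $k$, which does not change the first call with $\|z-u_k\|\le1$. The $j$th subsequent call is determined by at most $j$ adaptively chosen vectors $a_{k,i}$.

Ignore \eqref{eq.cond} for the moment and let $j\le N/2$. Given the vectors read so far, at least $N/2$ others are still independent and uniform. The coordinates of $u_k$ are then independent, with densities at most $2\sqrt p/E$. The unit ball of $\R^p$ has volume at most $(2\pi\mathrm e/p)^{p/2}$. Hence the $j$th call has $\|z-u_k\|\le1$ with probability at most $(9/E)^p\le1/(8N)$. Summing over $j\le N/2$ and restoring \eqref{eq.cond}, we find that stage $k$ is short with probability at most $\frac{12}{11}\cdot\frac1{16}<\frac1{14}$.

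If the counter reaches $T+1$ within $NT/4$ calls, then at least $T/2$ stages are short. By Markov's inequality this has probability at most $1/7$.
\end{proof}

\subsection{Optimal complexity}

\begin{theorem}\label{thm.lower}
Let $m\ge1$, $\rho\Gamma\le L$, $\delta\ge\epsilon^2/L$ and $D\ge2$. Then
\[
\mathcal Q=\Omega\Big(N+\big(N^{1/2}+N^{3/4-1/(2m)}/\omega\big)D\Big).
\]
The bound holds already for problems with $c(x_0)=0$, $f(x_0)-\inf f\le\Delta_0$, $\|g\|\le5\sqrt{L\Delta_0}$, and $J$ of full row rank with singular values at least $\delta L/(\rho\epsilon)$ everywhere. It also holds if \eqref{eq.stat} is replaced by the conditions $\min_y\|g+J^Ty\|\le\epsilon$ and $\rho\|c\|\le\delta$.
\end{theorem}
\begin{proof}
We give one random family for each term, always with $x_0=0$. In the first two cases the problem is unconstrained. We append $m$ variables $z'$ and the constraints $c_i=\delta Lz'/(\rho\epsilon)$, so that either criterion requires $\|g\|\le\epsilon$.

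\textbf{Case 1: the term $N$.} On $\R$, let
\[
f_i'(x)=\max\{-4\epsilon,\min\{Lx,4\epsilon\}\}-2\epsilon N\zeta\,\mathbf 1_{\{i=i^*\}},\qquad f_i(0)=0,
\]
with a uniform index $i^*$ and an independent uniform sign $\zeta$. Then $f(0)-\inf f=2\epsilon^2/L\le\Delta_0$ and $|f'|\le6\epsilon\le5\sqrt{L\Delta_0}$. A point with $|f'|\le\epsilon$ has sign $\zeta$. Within $N/4$ calls an algorithm finds $i^*$ with probability at most $1/4$, so it succeeds with probability at most $5/8<2/3$.

In the remaining cases we take $T=\lfloor D/(CR)\rfloor$ for an absolute constant $C$ and show that every acceptable point is terminal. If $T\ge1$, Lemma~\ref{lem.info} then gives $\mathcal Q=\Omega(ND/R)$. If $T=0$, the same bound follows from Case 1.

\textbf{Case 2: the term $N^{1/2}D$.} Let $p=\lceil\log_2N\rceil$, so that $E\le144$. Let $P$ be the function with $P(0)=0$ whose gradient is the projection onto the ball of radius $E+1$ in $\R^p$. Fix a smooth concave nondecreasing $\varrho$ with $\varrho(t)=t$ for $t\le1$ that is constant for $t\ge2$, and let $\Pi(z):=R\varrho(\|z\|/R)z/\|z\|$. This map is the identity on the ball of radius $R$. It is $1$-Lipschitz, has norm at most $2R$, and has second derivative $\mathcal O(1/R)$. Define
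\[
F_i(w,z):=F(w,z)+(2C_0+1)\big(P(z)-\Pi(z)^T\Psi_i(w)\big),
\]
and let $\widetilde F$ be the average of the $F_i$.

By Lemma~\ref{lem.smooth}(a), $\Psi_i$ and its first two derivatives are $\mathcal O(\sqrt N)$, $\mathcal O(\sqrt N/R)$ and $\mathcal O(\sqrt N/R^2)$, while $\|\Psi\|\le E$ and $\|\nabla\Psi\|\le C_0E/R$. Also $P(z)-E\|z\|\ge-E^2/2$. Hence there is an absolute constant $C_1$ such that, whenever $R\ge\sqrt N$, each $\nabla F_i$ is $C_1$-Lipschitz, $\|\nabla\widetilde F\|\le C_1\sqrt T$, and $\widetilde F(0)-\inf\widetilde F\le C_1TR$.

Suppose that $\|\nabla\widetilde F\|\le1/4$. The $z$-block gives $\|\nabla P(z)-\nabla\Pi(z)\Psi(w)\|\le1/2$. Thus $\|\nabla P(z)\|\le E+1/2$, and so $\|z\|\le E+1/2$. Take $R=C_2\sqrt N$ with $C_2$ a large absolute constant. Then $\Pi$ is the identity near $z$, so $\|z-\Psi(w)\|\le1/2$. The $w$-block gives $\|\nabla_wF\|\le1/4+\mathcal O(1/R)\le1/3$. By Lemma~\ref{lem.terminal}, the point is terminal.

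It remains to scale. Set $\ell=4C_1\epsilon/L$, $f_i(x)=4\epsilon\ell F_i(x/\ell)$ and $T=\lfloor D/(16C_1^2R)\rfloor$. Then $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta_0$ and $\|g\|\le\sqrt{L\Delta_0}$. Moreover, $\|g\|\le\epsilon$ means $\|\nabla\widetilde F\|\le1/4$.

\textbf{Case 3: the term $N^{3/4-1/(2m)}D/\omega$.} For $m=1$ this term is covered by Case 2, so let $p=m\ge2$. Set
\[
\ell=\frac{4C_0\epsilon}{L},\qquad\mu=\frac{32C_0(C_0+1)\delta}{\rho},\qquad R=C_3\,\omega N^{1/4+1/(2m)},\qquad T=\left\lfloor\frac{D}{16C_0^2R}\right\rfloor,
\]
where $C_3$ is a large absolute constant. For $x=\ell\,(w,z)$, define
\[
f_i(x):=4\epsilon\ell\,F(w,z),\qquad c_i(x):=\mu\big(z-\Psi_i(w)\big).
\]
By Lemma~\ref{lem.smooth}(b), $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta_0$ and $\|g\|\le\sqrt{L\Delta_0}$. Also $c(0)=0$, and the singular values of $J$ are at least $\mu/\ell\ge\delta L/(\rho\epsilon)$. By Lemma~\ref{lem.smooth}(a), each coordinate of $\Psi_i$ has Hessian norm at most $C_0E\sqrt{N/m}/R^2$. So $J_i$ is Lipschitz in the Frobenius norm with constant
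\[
\frac{\mu\,C_0E\sqrt N}{\ell^2R^2}=\frac{144(C_0+1)}{C_3^2}\,\Gamma\le\Gamma .
\]

Suppose that $\|g+J^Ty\|\le\epsilon$, and put $\hat y=\mu y/(4\epsilon\ell)$. Then
\[
\|\nabla_zF+\hat y\|\le1/4,\qquad\|\nabla_wF-\nabla\Psi\,\hat y\|\le1/4 .
\]
The first inequality gives $\|\hat y\|\le C_0+1$, that is, $\|y\|\le\rho\epsilon^2/(2L\delta)\le\rho/2$. Either criterion therefore implies $\rho\|c\|\le2\delta$, and hence $\|z-\Psi(w)\|\le1/2$. Since $m\ge2$ and $\omega\ge1$, we have $E/R\le72/C_3$. The second inequality then gives
\[
\|\nabla_wF\|\le1/4+C_0(C_0+1)E/R\le1/3 .
\]
By Lemma~\ref{lem.terminal}, the point is terminal.
\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{corollary}\label{cor.main}
Let $D\ge2$.
\begin{enumerate}
\item[(a)] If $\rho\Gamma=L$ and $\delta=\epsilon^2/L$, then for every $m\ge1$,
\[
\mathcal Q=\Omega\big(N+N^{\alpha(m)}D\big)\quad\text{and}\quad\mathcal Q=\mathcal O\big((N+N^{\alpha(m)}D)\log^{18}N\big).
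\]
\item[(b)] If $m\ge\log_2N$, then for all $\rho\Gamma\le L$ and $\delta\ge\epsilon^2/L$,
\[
\mathcal Q=\Theta\Big(N+\frac{N^{1/2}L\Delta_0}{\epsilon^2}+\frac{N^{3/4}\sqrt{\rho\Gamma}\,\Delta_0}{\epsilon\sqrt\delta}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Markov's inequality, $\mathcal Q$ is at most three times the bounds on the expected cost in Theorems~\ref{thm.I} and \ref{thm.II}. The lower bounds follow from Theorem~\ref{thm.lower}, since $\omega=1$ in (a) and $N^{1/(2m)}\le\sqrt2$ in (b).
\end{proof}

We close with the regularity conditions and the stationarity measure used in \cite{BSYZ}.

\begin{corollary}\label{cor.licq}
Fix positive constants $L,\Gamma,\kappa_g,\kappa_\sigma,\Delta_1$. Consider the problems that satisfy Assumption~\ref{ass.smooth}, have $f(x_0)-\inf f+\|c(x_0)\|\le\Delta_1$, and have $\|g\|\le\kappa_g$ and $JJ^T\succeq\kappa_\sigma^2I$ everywhere. For all sufficiently small $\epsilon$, a point with
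\[
\min_y\|g(x)+J(x)^Ty\|^2+\|c(x)\|\le\epsilon^2
\]
can be found with probability at least $2/3$ in
\[
\mathcal O\big(N+N^{1/2}\epsilon^{-2}+N^{3/4}\epsilon^{-3/2}\big)
\]
calls. If $m\ge\log_2N$, this order is optimal. The implied constants and the threshold on $\epsilon$ depend only on the five fixed constants.
\end{corollary}
\begin{proof}
For the upper bound, take $\rho=4\kappa_g/\kappa_\sigma$ and $\Delta_0=\max\{1,\rho\}\Delta_1$, and increase $L$ to $\max\{L,\rho\Gamma\}$. Apply Theorem~\ref{thm.I} with both tolerances equal to a small $\epsilon'\le\kappa_g$, so that $\omega=\Theta(1/\sqrt{\epsilon'})$. At the returned point, $\|y\|\le(\kappa_g+\epsilon')/\kappa_\sigma\le\rho/2$, and hence $\|c\|\le2\epsilon'/\rho$. The step $d=-J^T(JJ^T)^{-1}c$ has norm $\mathcal O(\epsilon')$. At $x+d$ we therefore have $\|c\|\le\Gamma\|d\|^2/2$ and $\|g+J^Ty\|=\mathcal O(\epsilon')$. It suffices to let $\epsilon'$ be a small multiple of $\epsilon$.

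For the lower bound, apply Theorem~\ref{thm.lower} with its second criterion and with $\rho=L/\Gamma$, $\delta=\kappa_\sigma\epsilon/\Gamma$ and $\Delta_0=\min\{\Delta_1,\kappa_g^2/(25L)\}$. Its instances belong to the present class, and $\omega=\Theta(\epsilon^{-1/2})$. For small $\epsilon$ we have $\delta\ge\max\{\epsilon^2/L,\rho\epsilon^2\}$ and $D\ge2$, as required.
\end{proof}

\section{Final Remarks}\label{sec.final}

We have shown that, for merit function stationarity with $m$ finite-sum constraints and no constraint qualification, the optimal exponent of $N$ is $\max\{\frac12,\frac34-\frac1{2m}\}$. The loss relative to the unconstrained case comes from the constraint values. These can be estimated or guessed, and the two bounds show that balancing these costs is optimal.

Several questions remain. Option II was designed to establish the exponent. Its logarithmic factor is large, we have not tested it numerically, and we do not know whether that factor can be removed. For fixed $m\ge3$ and large $\omega$, which includes uniformly full rank Jacobians, our bounds do not match in all regimes. Finally, the method uses known Lipschitz constants and a fixed penalty parameter, and it would be useful to combine it with the adaptive rules of \cite{BCRZ,BSYZ}.

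\end{document}
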